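# Convex Covers from Label Queries, with an Application to Piecewise-Convex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let each point of an $n$-dimensional polytope $D$, of diameter at most $1$, carry one of $m$ labels. Nothing is assumed about the label classes. A finite sample is called an *$\varepsilon$-cover* if every point of $D$ is within $\varepsilon$ of a convex hull of equally labelled sample points. We prove two extensions of binary search to this setting.

1. For fixed $D$, an $\varepsilon$-cover can be found with $O(m^n\log(1/\varepsilon))$ label queries. On a simplex with $m$ fixed, $O(n^m\log(n/\varepsilon))$ queries suffice. When $\varepsilon$ is small in terms of $D$ and $m$, these bounds are optimal up to constant factors, for $m>n$ and for $2\le m\le n+1$ respectively.
2. For fixed $D$, any $N\ge2$ prescribed points of $D$ can be covered exactly with $O(m^{3n^3}\log N)$ queries, whatever their position.

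Consequently, the minimum of $m$ quasiconvex $1$-Lipschitz functions can be globally maximized over $D$ to accuracy $\varepsilon$ within the bounds of item 1. Each evaluation need only return the value and the index of one active piece. The lower bounds also hold for this problem, even for randomized methods that receive a subgradient of a convex active piece.

**Key-words:** piecewise convex function, global optimality condition, convex cover, query complexity, variational inequality

## 1. INTRODUCTION

The piecewise convex maximization problem is

$$\text{maximize } F(x)=\min\{f_j(x)\mid j\in M=\{1,\dots,m\}\}\quad\text{subject to } x\in D,\tag{PCMP}$$

where the $f_j$ are convex. Tsevendorj [Tse00] characterized its global solutions and pointed out that the characterization was not yet an effective algorithm. This article determines how many evaluations are needed to find and certify a global solution to high accuracy on a fixed polytope, when each evaluation reports one active piece.

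The answer comes from a question about arbitrary labellings: how many labels must be read before the convex hulls of equally labelled points nearly cover $D$? On a segment, binary search settles this. Goldberg and Marmolejo-Cossío [GM18] treated simplices partitioned into *convex* label classes. By nesting binary searches, they obtained bounds polynomial in $\log(1/\varepsilon)$ and $\max(m,n)$ when $\min(m,n)$ is fixed. We remove the assumption on the classes and obtain a single logarithm. For arbitrary labellings of a simplex with $\min(m,n)$ fixed, we also determine the order of its coefficient.

Section 2 relates covers to global optimality. Section 3 constructs $\varepsilon$-covers, and Section 4 covers finite sets exactly. Section 5 proves the lower bounds. Section 6 treats a class of nonmonotone variational inequalities and bimatrix games.

## 2. A FINITE OPTIMALITY CONDITION

Throughout, $D\subset\mathbb R^n$ is a polytope of dimension $n\ge1$ and diameter at most $1$, and $0<\varepsilon\le1/2$. We write $I(x)=\{j\mid f_j(x)=F(x)\}$.

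The condition of [Tse00] expresses, through subdifferentials and normal cones, the inclusion

$$D\subset\bigcup_{j\in M}\{x\mid f_j(x)\le F(z)\}.$$

It must be checked along an entire level surface. Solution methods for (PCMP) and the related reverse convex programs include piece adding [FT11], geometric branch and bound [LM19], and the enumeration of active sets with one convex program for each [Uei72, HJ80, Bun13]. These methods have access to the individual pieces, even at points where they are inactive. We shall use only the index of one active piece to choose the next point.

A *labelling* is any map $c:D\to M$, and a *query* at $x$ returns $c(x)$. For a finite sample $S\subset D$ and a set $G\subset D$, put

$$H_j(G)=\operatorname{conv}\{s\in S\cap G\mid c(s)=j\},\qquad H_j=H_j(D).$$

The sample is an *$\varepsilon$-cover* if every point of $D$ is at Euclidean distance at most $\varepsilon$ from some $H_j$.

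**THEOREM 2.1.** *A nonempty labelled sample $S$ is an $\varepsilon$-cover if and only if*

$$\max_D F\le\max_S F+\varepsilon\tag{1}$$

*holds for all convex $1$-Lipschitz functions $f_1,\dots,f_m$ such that $c(s)\in I(s)$ on $S$. In that case (1) also holds when these functions are only quasiconvex and $1$-Lipschitz.*

*Proof.* ($\Rightarrow$) Let $x\in D$ be within $\varepsilon$ of $y\in H_j$. By quasiconvexity, some $s\in S$ with label $j$ satisfies $f_j(y)\le f_j(s)=F(s)$. Hence $F(x)\le f_j(x)\le F(s)+\varepsilon$.

($\Leftarrow$) Take $f_j=\operatorname{dist}(\cdot,H_j)$, or $f_j\equiv2$ if $H_j$ is empty. The labels are active and $F=0$ on $S$, so (1) says that $S$ is an $\varepsilon$-cover. ■

**EXAMPLE 2.1.** The labels cannot be dispensed with. Let $u_0,\dots,u_n$ be the unit normals of a regular simplex, and put
$$f_j(x)=\max\{0,\langle u_j,x-a\rangle+2\varepsilon\}$$
for an unknown $a\in D$. Then $F(a)=2\varepsilon$, and $F$ vanishes outside a ball of radius $O(\varepsilon)$. For fixed $D$, a method that sees only values of $F$ needs $\Omega(\varepsilon^{-n})$ evaluations.

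## 3. COVERING A POLYTOPE

We look for a query point at which every possible answer makes progress. An answer may cover a fixed fraction of the uncovered volume. It may instead rule out a fixed fraction of the ways to separate some of the hulls. Two lemmas prepare the proof that such a point exists.

The first lemma uses the usual map from a nerve to a union of convex sets. Its rank count is the one behind Kovalev's bound on the number of holes in such a union (see [ACDG17]). The idea of choosing a query by a topological argument, so that every answer shrinks a nonconvex set, appears in the work of Chen, Li and Yannakakis on contractions [CLY24].

**LEMMA 3.1.** *Let $G\subset\mathbb R^k$ be a $k$-polytope, $k\ge1$, and let $J$ be finite. For $j\in J$, let $K_j\subset K_j^+$ be nonempty open convex sets and let $B_j\supset K_j$ be open. Suppose that*

- *$\partial G\subset\bigcup_jK_j$ and $G\subset\bigcup_jB_j$;*
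- *whenever $k+1$ of the $B_j$ have a common point, any $k$ of the corresponding $K_j^+$ have a common point.*

*Then $U=G\setminus\bigcup_jK_j^+$ is covered by at most $(k+1)\binom{|J|-1}{k}$ sets of the form $\operatorname{conv}(K_j^+\cup\{x\})$ with $x\in B_j$.*

*Proof.* By compactness there is $r>0$ such that each ball of radius $r$ centred in $G$ lies in some $B_j$, and each such ball centred on $\partial G$ lies in some $K_j$. Triangulate $G$ with mesh less than $r$. Give each vertex $v$ a corresponding index $\lambda(v)$, using the $K_j$ for boundary vertices. A simplex $\omega$ then lies in $B_j$ for every $j\in\lambda(\omega)$. If $\omega\subset\partial G$, it lies in $K_j$ for every such $j$. Regard $\lambda$ as a simplicial map into the full simplex $\Sigma$ with vertex set $J$.

For each nonempty $\sigma\subset J$, choose a point $y_\sigma$ as follows. Take it in $\bigcap_{j\in\sigma}K_j^+$ if possible, otherwise in $\bigcap_{j\in\sigma}B_j$ if possible, and otherwise anywhere. Let $\varphi:\Sigma\to\mathbb R^k$ send the barycentre of $\sigma$ to $y_\sigma$ and be affine on each simplex of the barycentric subdivision.

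Let $x$ belong to a boundary simplex $\omega$. Then $\varphi(\lambda(x))$ is a convex combination of points $y_\sigma$ along a chain $\{j\}\subset\dots\subset\lambda(\omega)$. All these points lie in $K_j^+$, and so does $x$. Thus the straight-line homotopy between the inclusion of $\partial G$ and $\varphi\circ\lambda|_{\partial G}$ avoids $U$.

Use chains modulo $2$. The cycle $\zeta=\lambda_\#[\partial G]$ is a sum of boundaries $\partial\sigma$, where each $\sigma$ has $k+1$ elements and is the image of a simplex of $G$. Choose a smallest family $\mathcal A$ of such sets with
$$\zeta=\sum_{\sigma\in\mathcal A}\partial\sigma.$$
By minimality these boundaries are linearly independent. The space of all $(k-1)$-boundaries in $\Sigma$ is spanned by the boundaries of the $k$-simplices through one fixed vertex. Therefore $|\mathcal A|\le\binom{|J|-1}{k}$.

Every $p\in U$ lies in $\varphi(\sigma)$ for some $\sigma\in\mathcal A$. Otherwise $\varphi_\#\zeta$ would bound in $\mathbb R^k\setminus\{p\}$, and by the homotopy so would $[\partial G]$. This is impossible, because $p$ is interior to $G$. (For $k=1$, use reduced homology.)

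Finally let $\sigma\in\mathcal A$. The sets $B_j$, $j\in\sigma$, have a common point. By hypothesis, $y_\tau\in\bigcap_{j\in\tau}K_j^+$ for every nonempty proper subset $\tau$ of $\sigma$. Hence
$$\varphi(\sigma)\subset\bigcup_{j\in\sigma}\operatorname{conv}(K_j^+\cup\{y_\sigma\}).$$
If $y_\sigma$ lies in all the $K_j^+$, $j\in\sigma$, this union misses $U$ and can be discarded. Otherwise $y_\sigma$ lies in all the $B_j$, $j\in\sigma$, as required. ■

For a $k$-polytope $G\subset\mathbb R^k$, let $d_G$ be the distance in the norm with unit ball $G-G$. Given nonempty hulls $H_j(G)$ and numbers $\rho,\eta>0$ with $\rho+\eta\le1$, put

$$K_j=\{x\mid d_G(x,H_j(G))<\rho\},\qquad K_j^+=\{x\mid d_G(x,H_j(G))<\rho+\eta\}.\tag{2}$$

For a set $\tau$ of $q\ge2$ labels, let $E_\tau$ be the space of tuples $\ell=(\ell_j)_{j\in\tau}$ of affine functions with $\sum_j\ell_j\equiv0$. It has dimension $(q-1)(k+1)$. Give it the norm $\|\ell\|=\max_j\max_G|\ell_j|$, and define the convex set

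$$V_\tau=\{\ell\in E_\tau\mid\|\ell\|\le4,\ \ \ell_j\le0\text{ on }K_j\text{ for all }j\in\tau\}.$$

**LEMMA 3.2.** *If $\bigcap_{j\in\tau}K_j^+=\emptyset$, then $V_\tau$ contains a ball of radius $\eta/(3q)$. Every interior point $\ell$ of $V_\tau$ satisfies $\ell_j<0$ on $K_j$.*

*Proof.* Let $x^*$ minimize $\max_{j\in\tau}d_G(x,H_j(G))$, with value $t$. Then $\rho+\eta\le t\le1$. There are subgradients $a_j$ of these distance functions at $x^*$, and convex weights $\alpha_j$ supported on the indices attaining $t$, such that $\sum_j\alpha_ja_j=0$. Put
$$\ell_j(x)=\alpha_j\big(\langle a_j,x-x^*\rangle+\eta\big)-\eta/q.$$
These functions sum to zero, and the subgradient inequality gives $\ell_j\le-\eta/q$ on $K_j$. Since $d_G(x,x^*)\le2$ on $G$, we also have $\|\ell\|\le3$.

An affine function bounded in absolute value by $r$ on $G$ is bounded by $3r$ on $G+(G-G)$, which contains $K_j$. So the ball of radius $\eta/(3q)$ about $\ell$ lies in $V_\tau$. The last assertion holds because $\ell\mapsto\ell_j(x)$ is a nonzero linear functional on $E_\tau$. ■

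We now treat the faces of $D$ in order of dimension. Set $\eta=\varepsilon/(3n)$. For a face $G$ of dimension $k\ge1$, identify its affine hull with $\mathbb R^k$. Let $J$ be the set of labels seen so far in $G$, and use (2) with $\rho=(3k-2)\eta$. Put
$$U=G\setminus\bigcup_{j\in J}K_j^+,\qquad P=(k+1)\binom{|J|-1}{k}.$$
Call a $k$-element set $\tau\subset J$ *separated* if $\bigcap_{j\in\tau}K_j^+=\emptyset$; this requires $k\ge2$. For such a set, let $\ell^\tau$ be the centroid of $V_\tau$.

A point $x\in G$ is *balanced* if each $j\in J$ satisfies at least one of the following conditions:

$$\ell_j^\tau(x)\ge0\quad\text{for some separated }\tau\ni j,\tag{A}$$

$$\operatorname{vol}\big(U\cap\operatorname{conv}(K_j^+\cup\{x\})\big)\ge\operatorname{vol}(U)/P.\tag{B}$$

**PROPOSITION 3.1.** *If $\partial G\subset\bigcup_jK_j$ and $\operatorname{vol}(U)>0$, then $|J|\ge k+1$ and a balanced point exists.*

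*Proof.* If $|J|\le k$, Lemma 3.1 with $B_j=\mathbb R^k$ gives $U=\emptyset$. So $|J|\ge k+1$.

Let $B_j$ be the set of $x\in\mathbb R^k$ at which both (A) and (B) fail for $j$. It is open, since the left side of (B) is continuous in $x$. It contains $K_j$: on that set (A) fails by Lemma 3.2, and the left side of (B) is zero. For separated $\tau$, the sets $B_j$, $j\in\tau$, have no common point, because $\sum_j\ell_j^\tau\equiv0$.

If no point were balanced, the $B_j$ would cover $G$. Lemma 3.1 would then cover $U$ by at most $P$ sets, each meeting $U$ in volume less than $\operatorname{vol}(U)/P$. This is a contradiction. ■

**ALGORITHM 1.**

1. Query the vertices of $D$.
2. For $k=1,\dots,n$ and each $k$-face $G$, repeat the following while $\operatorname{vol}(U)\ge\eta^k\operatorname{vol}(G)$:
   - choose a balanced point $x$;
   - query a point $x'\in G$ with $d_G(x,x')<\eta$, for instance $x$ itself;
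   - update the sample and the sets defined from it.

The algorithm does not need to know $m$. Let $N_k$ denote the number of $k$-faces of $D$.

**THEOREM 3.1.** *For every labelling with at most $m$ labels, Algorithm 1 stops after at most*

$$N_0+6\ln\!\Big(\frac{36n^2}{\varepsilon}\Big)\sum_{k=1}^{\min(n,m-1)}k^2\binom mk N_k\tag{3}$$

*queries. Its sample satisfies*

$$D\subset\bigcup_j\big(H_j+\varepsilon(D-D)\big),\tag{4}$$

*and is therefore an $\varepsilon$-cover.*

*Proof.* We show by induction that, once a $k$-face $G$ has been treated,
$$G\subset\bigcup_j\big(H_j(G)+3k\eta(G-G)\big).\tag{5}$$
This is clear for vertices. For $k\ge1$, the assertion for the facets of $G$ gives $\partial G\subset\bigcup_jK_j$. Thus Proposition 3.1 applies whenever the loop is entered. In particular, the loop is never entered if $k\ge m$.

Let $k<m$ and $\Lambda=\ln(36n^2/\varepsilon)$. Suppose a query returns $j$. The updated $K_j$ contains $x$, since $\rho\ge\eta$. At least one of three cases occurs.

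*The label is new in $G$.* This happens at most $m-1$ times.

*Condition (A) held for some $\tau$.* The updated $V_\tau$ lies in the halfspace $\{\ell\mid\ell_j(x)\le0\}$, whose interior misses the old centroid. By Grünbaum's theorem [Grü60], such a halfspace contains at most a fraction $1-1/e$ of a convex body. The set $V_\tau$ never grows and lies in a ball of radius $4$. While $\tau$ is separated, it contains a ball of radius $\eta/(3k)$. So this case occurs for a given $\tau$ at most
$$1+3(k^2-1)\ln(12k/\eta)\le3k^2\Lambda$$
times. There are at most $\binom mk$ choices of $\tau$.

*Condition (B) held.* The updated $K_j^+$ contains the convex hull of $x$ and the old $K_j^+$. Thus $U$ loses at least a fraction $1/P$ of its volume. Since $U$ never grows, this happens at most
$$1+k(k+1)\binom{m-1}{k}\ln(1/\eta)\le1+2k^2\binom mk\Lambda$$
times.

As $m\le\binom mk$, the loop makes at most $6k^2\binom mk\Lambda$ queries.

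When the loop stops, take any $p\in G$. The set $p+\eta(G-p)\subset G$ has volume greater than $\operatorname{vol}(U)$, so it meets some $K_j^+$. Hence $d_G(p,H_j(G))<3k\eta$, which proves (5). Taking $G=D$ gives (4), and summing over the faces gives (3). ■

The bound (3) is $O(m^n\log(1/\varepsilon))$ for fixed $D$. For a simplex, $N_k=\binom{n+1}{k+1}$, so it is $O(n^m\log(n/\varepsilon))$ for fixed $m$. Theorem 2.1 now gives the following.

**COROLLARY 3.1.** *Let the $f_j$ be quasiconvex and $L$-Lipschitz, and let a query at $x$ return $F(x)$ and one index of $I(x)$. The best point $z$ sampled by Algorithm 1 satisfies $F(z)\ge\max_DF-L\varepsilon$.*

**Remark.**

- The values of $F$ are used only to select the best sample point at the end.
- If the pieces are convex and $h$ is convex and $L'$-Lipschitz, then $F+h$ has the same active indices as $F$. One sample therefore maximizes all the functions $F+h$, each to accuracy $(L+L')\varepsilon$.

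**PROPOSITION 3.2.** *For a fixed rational polytope $D$ and $\varepsilon=2^{-b}$ with $b$ a positive integer, Algorithm 1 can be run in time polynomial in $m$ and $b$.*

*Proof.* In each face, choose the points $x'$ from a fixed rational grid whose points have $O(b)$ bits. The closures of $K_j$ and $K_j^+$, and the sets $V_\tau$, are then rational polytopes of bounded dimension and polynomial description size. The separated sets, the centroids and a triangulation of $U$ can be computed in polynomial time.

Triangulate $\partial K_j^+$. Up to a null set, $\operatorname{conv}(K_j^+\cup\{x\})\setminus K_j^+$ is the disjoint union of the pyramids with apex $x$ over the boundary simplices visible from $x$. The volume of the intersection of one pyramid with one simplex of $U$ is a piecewise rational function of $x$ of bounded degree. Its pieces are determined by the signs of boundedly many polynomials of bounded degree.

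In fixed dimension, all these polynomials together have polynomially many sign cells. On each cell, (A) and (B) are inequalities of polynomial degree and size. Cylindrical algebraic decomposition, which takes polynomial time in fixed dimension [BPR06], finds a balanced point. We then round it to the grid. ■

## 4. COVERING A FINITE SET EXACTLY

Theorem 3.1 does not ensure that a prescribed point lies in a hull, however small $\varepsilon$ is. For two labels separated by a hyperplane, determining the labels of prescribed points is the point location problem. There, logarithmically many queries suffice in fixed dimension [Mei93, HKLM20]. We prove a logarithmic covering bound for arbitrary labellings. Queries may be made anywhere in $D$, and in this section $m$ is known.

We use Matoušek's partition theorem [Mat92]. For $k\ge2$ and $2\le s<N$, any $N$ distinct points of $\mathbb R^k$ can be split into classes with sizes in $[s,2s)$, each contained in a relatively open, possibly unbounded simplex. Every hyperplane crosses $O((N/s)^{1-1/k})$ of these simplices, where crossing means meeting without containing.

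**LEMMA 4.1.** *For each $k\ge1$ there is $b\ge1$ with the following property. Let $r\ge2$, and let $X$ be a family of $N>2r$ points in a $k$-simplex $\Delta$, repetitions allowed. Then $X$ splits into at most $r$ classes $X_i$, contained in polytopes $\Delta_i\subset\Delta$ with at most $b$ vertices. For any affine function, the classes for which it takes both a positive and a negative value on $\Delta_i$ contain at most $bNr^{-1/k}$ points in total.*

*Proof.* For $k=1$, use consecutive blocks. For $k\ge2$ and distinct points, apply the partition theorem with $s=\lceil N/r\rceil$ and intersect the closures of the simplices with $\Delta$.

If there are repetitions, approximate $X$ by families of distinct points in $\Delta$. Pass to a subsequence along which the partition of the indices is constant and the vertices of the polytopes converge. Taking both signs is an open condition, so the bound holds in the limit. ■

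**LEMMA 4.2.** *For each $k\ge0$ there are $A_k,\gamma_k>0$ with the following property. Let $X$ be a finite family in a simplex $\Delta\subset D$ of dimension at most $k$. With at most $A_km^{3k^3}$ queries in $\Delta$, one can make $\bigcup_jH_j(\Delta)$ contain at least $\gamma_k|X|$ members of $X$.*

*Proof.* For $k=0$, query the point. Proceed by induction, assuming $\dim\Delta=k$, and put
$$r=\big\lceil(2b(k+1)m^{k+1})^k\big\rceil.$$
If $|X|\le2r$, query all of $X$. Otherwise apply Lemma 4.1. Let $\sigma_i$ be the current set of labels seen in $\Delta_i$. Initially all classes are unfinished.

Suppose that, for some unfinished class $X_i$, there is a point $y\in\Delta$ lying in $H_j(\Delta)$ for every $j\in\sigma_i$. For $p\in X_i$, let $p'$ be the last point of $\Delta_i$ on the ray from $y$ through $p$. If $p=y$, use any ray. In both cases $p\in[y,p']$.

The points $p'$ lie in boundedly many simplices of dimension less than $k$, all contained in $\Delta_i$. These are obtained by triangulating $\partial\Delta_i$, or $\Delta_i$ itself if its dimension is less than $k$. Apply the induction hypothesis in the simplex that receives the most points $p'$.

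If this call does not enlarge $\sigma_i$, declare $X_i$ finished. In that event, each $p'$ covered by the call lies in a hull $H_j(\Delta)$ that also contains $y$, and hence contains $p$. So a fraction of $X_i$ depending only on $k$ is covered.

Repeat as long as such a class exists. Each class causes at most $m+1$ calls. The number of queries is therefore at most
$$r(m+1)A_{k-1}m^{3(k-1)^3}\le A_km^{3k^3}$$
for a suitable $A_k$.

It remains to count the unfinished classes at the end. Consider every set $\tau$ of at most $k+1$ labels whose hulls $H_j(\Delta)$ are nonempty and have no common point. Lemma 3.2, with small $\rho$ and $\eta$, supplies affine functions $\ell_j$, $j\in\tau$, with zero sum and with $\ell_j<0$ on $H_j(\Delta)$. Altogether these are at most $(k+1)m^{k+1}$ functions.

If $X_i$ is unfinished, Helly's theorem gives such a set $\tau\subset\sigma_i$. Each of its functions is negative somewhere in $\Delta_i$. Since their sum is zero, one of them also takes a positive value there. By Lemma 4.1 and the choice of $r$, the unfinished classes contain at most half of $X$. ■

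**THEOREM 4.1.** *For every labelling of $D$ with $m$ labels and every set $X\subset D$ of $N\ge2$ points, $O(m^{3n^3}\log N)$ queries suffice to obtain $X\subset\bigcup_jH_j$. The implied constant depends only on $D$.*

*Proof.* Fix a triangulation of $D$. Apply Lemma 4.2 to the uncovered points in the simplex that contains the most of them. This covers a fraction of all uncovered points that depends only on $D$. After $O(\log N)$ repetitions none remains. ■

**Remark.**

- For quasiconvex pieces labelled by active indices, the sample satisfies $\max_SF\ge\max_XF$. No continuity is needed.
- If the label classes are convex, the sample determines the label of every point of $X$. No margin or bound on precision is needed.

## 5. LOWER BOUNDS

In this section $1\le k\le\min(n,m-1)$, and either $k=n$ or $D$ is a simplex. Put

$$s=\Big\lfloor\frac m{k+1}\Big\rfloor,\qquad R=\Big\lfloor\frac{n+1}{k+1}\Big\rfloor^{k+1}\binom{s+k-1}{k}.$$

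We construct a piecewise convex function with at least $R$ maximizers that can be moved independently.

**LEMMA 5.1.** *There are a finite set $Z\subset D$ with $|Z|\ge R$, and functions $g_1,\dots,g_m$, each the maximum of a finite list of $1$-Lipschitz affine functions, such that:*

1. *each $z\in Z$ lies in the relative interior of a $k$-face $G_z$;*
2. *$\min_jg_j<0$ on $D\setminus Z$;*
3. *at each $z\in Z$, the $g_j$ vanish for $j$ in a set $\sigma_z$ of $k+1$ indices and are positive otherwise;*
4. *for $j\in\sigma_z$, exactly one entry $\ell_{z,j}$ in the list of $g_j$ vanishes at $z$, and different $z$ use different entries.*

*Proof.* We first work in
$$E=\{x\in\mathbb R^{k+1}\mid x_0+\dots+x_k=s-1\}.$$
Let $\mathcal I$ be the set of its nonnegative integer points, so that $|\mathcal I|=\binom{s+k-1}{k}$. Fix any polytope $\Omega\subset E$ containing $\mathcal I$ in its interior relative to $E$.

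The quadratic forms $w_r(x)=(k+1)x_r^2-|x|^2$, $0\le r\le k$, have zero sum. Write $w=(w_0,\dots,w_k)$. For small $t>0$ and $i\in\mathcal I$, put
$$z^i=i+t\,w(i)\in E,\qquad \ell_{i,r}(x)=\langle e_r-t\nabla w_r(i),\,x-z^i\rangle.$$
If $i'\in\mathcal I$ satisfies $i'\ne i$ and $i'_r=i_r$, then
$$\ell_{i,r}(z^{i'})=t\,w_r(i'-i)+O(t^2)=-t|i'-i|^2+O(t^2)<0.\tag{6}$$

Let $\theta=1/(k+2)$. For $0\le r\le k$ and each integer $0\le a\le s-1$, let $\bar g_{r,a}$ be the maximum of the functions $\ell_{i,r}$ with $i_r=a$ and, when $a\ge1$, the function $a-1+\theta-x_r$. This defines $(k+1)s\le m$ functions.

At $t=0$, suppose that all $\bar g_{r,a}(x)$ are nonnegative. Then every $x_r$ is nonnegative, hence at most $s-1$, and has fractional part at most $\theta$. The fractional parts sum to an integer smaller than $1$, so $x\in\mathcal I$. By compactness, for small $t$ we have $\min_{r,a}\bar g_{r,a}<0$ on $\Omega$ outside the open balls of radius $\theta/2$ about $\mathcal I$.

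Inside the ball about $i$, the function $i_r-1+\theta-x_r$ is negative. By (6), every other entry of $\bar g_{r,i_r}$ is at most
$$(x-z^i)_r+O(t)|x-z^i|.$$
The coordinates of $x-z^i$ sum to zero, so one of them is at most $-|x-z^i|/(k+1)$. Thus the minimum is negative in this ball too, except at $z^i$.

At $z^i$, the function $\bar g_{r,i_r}$ vanishes, and by (6) only its entry $\ell_{i,r}$ does so. For $a\ne i_r$, the value $\bar g_{r,a}(z^i)$ is positive, as it is at $t=0$.

We now transfer the construction to $D$ by an affine map $\pi:D\to\Omega$.

- If $k=n$, take $\Omega$ to be a large affine copy of $D$, let $\pi$ be a bijection, and put $\mathcal G=\{D\}$.
- Otherwise take $\Omega$ to be a $k$-simplex. Divide the vertices of $D$ into $k+1$ groups as evenly as possible, and let $\pi$ send the groups to the vertices of $\Omega$. Let $\mathcal G$ consist of the faces with one vertex in each group.

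In both cases $\pi$ maps each $G\in\mathcal G$ bijectively onto $\Omega$. Choose an affine function $h_G\ge0$ on $D$ that vanishes there exactly on $G$. Define
$$g_{r,a}=\max_{G\in\mathcal G}(\bar g_{r,a}\circ\pi-h_G).$$
The minimum of these functions is negative on $D$ except at the preimages of the $z^i$ in the faces of $\mathcal G$. Let $Z$ be the set of these $|\mathcal G||\mathcal I|\ge R$ points. Exactly one $h_G$ vanishes at each of them, so properties 1–4 hold. Use the constant $1$ for any remaining indices, and rescale all functions to make the entries $1$-Lipschitz. ■

**THEOREM 5.1.** *Consider (PCMP) with convex $1$-Lipschitz pieces. Let a query at $x$ return $F(x)$, one index $j\in I(x)$ and one subgradient of $f_j$ at $x$. Suppose that a randomized algorithm makes at most $Q$ queries and finds an $\varepsilon$-optimal point with probability at least $2/3$, for every instance and every such oracle. If $\varepsilon$ is sufficiently small in terms of $D$ and $m$, then*

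$$Q\ge\tfrac15R\log_2(1/\varepsilon).$$

*The same bound holds for finding an $\varepsilon$-cover of an arbitrary labelling.*

*Proof.* In Lemma 5.1, replace each entry $\ell_{z,j}(x)$ by $\ell_{z,j}(x-a_z)+b_z$. Here $a_z$ is parallel to $G_z$, $|a_z|\le\beta$ and $0\le b_z\le\beta$. Call the resulting maxima $\tilde g_j$, and put $f_j=\max\{\tilde g_j,0\}$.

By the lemma and compactness, we can choose disjoint relatively open neighbourhoods $W_z\subset D$ of the points $z$, and then $\beta>0$, so that every such perturbation has the following properties.

- The point $z+a_z$ lies in $W_z$.
- On $W_z$, we have $\tilde g_j(x)=\ell_{z,j}(x-a_z)+b_z$ for $j\in\sigma_z$, and all other $\tilde g_j$ are larger.
- Outside $\bigcup_zW_z$, any index minimizing $g_j(x)$ satisfies $\tilde g_j(x)<0$.

The function $v\mapsto\min_{j\in\sigma_z}\ell_{z,j}(z+v)$ is positively homogeneous. It is negative at every nonzero vector of the tangent cone of $D$ at $z$. This cone is closed and invariant under translation by $a_z$. Hence there is $\gamma>0$, independent of the perturbation, with
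$$\min_{j\in\sigma_z}\ell_{z,j}(x-a_z)\le-\gamma|x-z-a_z|\qquad(x\in D).\tag{7}$$

On $W_z$, let the oracle return the first index attaining the minimum in (7). Elsewhere, let it return the first index minimizing $g_j(x)$. These indices are active and do not depend on the $b_z$. Whenever $F(x)=0$, let the returned subgradient be zero.

Choose the $a_z$ independently and uniformly from sets of at least $(\beta'/\varepsilon)^k$ admissible vectors, at mutual distances greater than $4\varepsilon/\gamma$. The constant $\beta'>0$ is independent of $\varepsilon$. Independently choose $z^*$ uniformly in $Z$. Put $b_{z^*}=2\varepsilon$, and $b_z=0$ otherwise.

Say that $x$ *hits* $z$ if $x\in W_z$ and $|x-z-a_z|\le2\varepsilon/\gamma$. We have $F(z^*+a_{z^*})=2\varepsilon$. By (7), $F$ vanishes at every point that does not hit $z^*$. So, counting its output as a last query, a successful algorithm must hit $z^*$. Up to the first such query, its run agrees with the *null run*, in which all $b_z$ are zero. The null run is independent of $z^*$.

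Let $q=\lceil\frac12\log_2(1/\varepsilon)\rceil$. Fix $z$, the random bits of the algorithm, and all $a_{z'}$ with $z'\ne z$. In the null run, only queries in $W_z$ have answers that depend on $a_z$, and each has at most $k+1$ possible answers. Thus at most $(k+1)^q\le2^{kq}$ points can occur among the first $q$ queries in $W_z$. Each hits $z$ for at most one value of $a_z$. The probability of a hit among these queries is at most $(2^q\varepsilon/\beta')^k$, which is at most $1/4$ for small $\varepsilon$.

At most $(Q+1)/q$ of the neighbourhoods receive more than $q$ queries. Therefore
$$\frac23\le\frac14+\frac{Q+1}{q|Z|}.$$
This gives $Q+1\ge\frac5{24}R\log_2(1/\varepsilon)$, and the claim follows for small $\varepsilon$. By Theorem 2.1, a covering algorithm solves these instances with the same number of queries. ■

Taking $k=n$ and $k=m-1$ respectively, and comparing with (3), gives the following.

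**COROLLARY 5.1.** *Let $\varepsilon$ be sufficiently small in terms of $D$ and $m$. The deterministic and randomized query complexities of finding an $\varepsilon$-cover, and of solving (PCMP) in the model of Theorem 5.1, are*

- *$\Theta(m^n\log(1/\varepsilon))$ for $m>n$, with constants depending only on $D$;*
- *$\Theta(n^m\log(1/\varepsilon))$ on a simplex for $2\le m\le n+1$, with constants depending only on $m$.*

## 6. AN APPLICATION TO VARIATIONAL INEQUALITIES AND GAMES

A cover also gives a model to which a fixed point theorem can be applied. This use of covers is due to [GM18].

Let unknown convex sets $C_1,\dots,C_m$ cover $D$; they may overlap. Let $t_1,\dots,t_m\in\mathbb R^n$, and consider the operator
$$T(x)=\operatorname{conv}\{t_j\mid x\in C_j\}.$$
No monotonicity is assumed. A query at $x$ returns a pair $(j,t_j)$ with $x\in C_j$.

**PROPOSITION 6.1.** *For fixed $D$, $O(m^n\log(1/\varepsilon))$ queries suffice to determine $z\in D$ and $t\in\operatorname{conv}\{t_j\mid\operatorname{dist}(z,C_j)\le\varepsilon\}$ such that*
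$$\langle t,x-z\rangle\le0\quad\text{for all }x\in D.$$

*Proof.* Construct an $\varepsilon/2$-cover. For each label seen, put $\omega_j(x)=\max\{0,\varepsilon-\operatorname{dist}(x,H_j)\}$. The operator $\widehat T=\sum_j\omega_jt_j/\sum_j\omega_j$ is continuous on $D$ and is known without further queries. The variational inequality of a continuous operator on a compact convex set has a solution $z$ [KS80]. Take $t=\widehat T(z)$, and note that $H_j\subset C_j$. ■

A pair of mixed strategies is an *$\varepsilon$-well-supported equilibrium* if every pure strategy used earns within $\varepsilon$ of a best response.

**COROLLARY 6.1.** *Fix $a\ge2$. In an $a\times b$ bimatrix game with $b\ge2$ and payoffs in $[0,1]$, an $\varepsilon$-well-supported equilibrium can be determined from $O(b^a\log(b/\varepsilon))$ best-response queries.*

*Proof.* Label each player's simplex $\Delta$ by the opponent's best responses. The inclusion (4) is invariant under scaling, so Theorem 3.1 provides it with $\varepsilon/2$ on both simplices, within the stated number of queries.

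Strategy $j$ is a best response throughout $H_j$. It is therefore within $\varepsilon$ of a best response throughout $H_j+\frac\varepsilon2(\Delta-\Delta)$. To each mixed strategy, associate all mixtures of the opponent's strategies whose enlarged hulls contain it. The two correspondences are known, and have closed graphs and nonempty convex values. Kakutani's theorem gives a fixed point of their product, which is the required equilibrium. ■

These two statements bound queries only.

## 7. CONCLUDING REMARKS

On a polytope, approximate global optimality for (PCMP) has a finite certificate, and the active indices alone suffice to build it. For a fixed polytope and high accuracy, values, active subgradients and randomization can improve the worst-case number of queries by at most a constant factor.

The logarithmic rate does not extend to all compact convex domains. For a ball and a single label, an $\varepsilon$-cover spans an approximating polytope, which needs $\Omega(\varepsilon^{-(n-1)/2})$ vertices.

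Three questions remain open. The first is whether the factor $m^{3n^3}$ in Theorem 4.1 can be lowered to $m^n$. The second is the exact order of the coefficient of $\log(1/\varepsilon)$ when $m$ and $n$ grow together. The third is the best coefficient for convex label classes, to which the lower bound of Section 5 does not apply.
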